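# A Short Proof of the Hierarchical Share Guarantee of H-DRFQ

Claude

*Autonomous unpublished manuscript*

***Abstract*—You, Zhao, Feng, Quek and Li proposed two algorithms for scheduling grouped flows on several resources, collapsed and dove-tailing Hierarchical Dominant Resource Fair Queueing (H-DRFQ). Their main theorem states that both give each node of the hierarchy its weighted share of its parent's service. Their proof first derives the exact ideal share of every flow. In this paper, we obtain the guarantee directly, from one comparison of scheduling tags and the triangle inequality. The collapsed algorithm needs one further identity. Our proof works with indivisible packets and gives an explicit additive error that is independent of the length of the interval. It covers the original setting, in which each flow has a fixed packet profile and the set of backlogged flows is fixed. For the dove-tailing algorithm, only the node in question has to stay backlogged. We also show that the separate delay bound stated for the dove-tailing algorithm is false, and we bound the lag behind the guaranteed share for a flow that is backlogged from initialization.**

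***Index Terms*—Fair queueing, hierarchical share guarantee, dominant resource fairness.**

## I. Introduction

A middlebox spends several resources on each packet, such as CPU time and link bandwidth. Its flows are often grouped into tenants and service classes, which form a weighted tree. The scheduler must then protect each group, as well as each flow, from its competitors.

Dominant Resource Fair Queueing (DRFQ) [2] provides such protection for ungrouped flows. You *et al.* [1] showed that two natural extensions of DRFQ to trees can give a group less than its share, and they designed collapsed H-DRFQ and dove-tailing H-DRFQ to correct this. Their main result [1, Theorem 7] is that both algorithms provide the *hierarchical share guarantee*: each node receives at least its weighted fraction of its parent's service on some resource.

The proof in [1] passes through the exact allocation. It solves balance equations for packet counts and deduces the ideal share of a child in terms of virtual packet profiles (Theorem 3). It then introduces a multi-resource worst-case fair index and unrolls the associated inequalities along a path to the root (proof of Theorem 6). This leads to a product formula for the share of a flow (Corollary 2), whose factors are finally bounded by a triangle inequality for virtual profiles.

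In this paper, we apply the triangle inequality to the service actually delivered, which makes the preceding steps unnecessary. The idea is simple. Suppose that a node stays backlogged from the start, and disregard the latest packet of each competing flow. Then no sibling has received more dominant service per unit of weight than this node. Summing over the siblings gives the guarantee.

Our contributions are as follows. As in [1], each flow has a fixed packet profile.

- We give a short proof of the hierarchical share guarantee for a continuously backlogged node, with an explicit packet-level error. For collapsed H-DRFQ, the set of backlogged flows is fixed, as in the analysis of [1]. For dove-tailing H-DRFQ, flows may otherwise come and go freely. (Section IV-A)
- For a fixed set of backlogged flows, we recover the exact shares of [1] as a consequence. (Section IV-B)
- We bound the lag behind the guaranteed share for a flow that is backlogged from initialization, under the assumptions of the first item. We also give counterexamples to the delay bound in [1, Theorem 6]. (Section V)

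The entire proof of the main theorem is in Section IV-A, and it uses no outside result.

## II. Preliminaries

In this section, we fix the notation, state the property to be proved, and recall DRFQ.

### A. Notations

The hierarchy is a finite tree with root $R$, whose leaves are flows. A node $v$ has parent $P(v)$, children $C(v)$ and siblings $Sib(v)$, where $v\notin Sib(v)$. The set of leaves in its subtree is $\mathcal U(v)$. The weights are positive, with $\phi_R=1$ and $\phi_q=\sum_{j\in C(q)}\phi_j$ for each internal node $q$. A node is *backlogged* when a leaf in its subtree has a waiting packet.

There are $m$ resources. Vectors in $\mathbb R^m$ are compared coordinatewise, and $\|\cdot\|$ is the maximum norm. Each packet of a leaf $f$ has the same nonzero *profile* $s_f\ge 0$, which lists its processing times on the resources.

For a time interval $I$, let $x_v$ be the sum of the profiles of the packets dispatched from $\mathcal U(v)$ during $I$. The *dominant service* of $v$ is

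$$W_v=\|x_v\|.$$

Clearly $x_q=\sum_{j\in C(q)}x_j$. We count a packet when it is dispatched. If the number of dispatched but unfinished packets is bounded, counting consumed processing time instead changes $W_v$ by a bounded amount.

### B. Property of Hierarchical Scheduling

**Definition 1 (Hierarchical Share Guarantee [1]).** A node $i$ with parent $q$ receives its hierarchical share if

$$W_i\ \ge\ \frac{\phi_i}{\phi_q}\,W_q .$$

In that case $x_{i,r}\ge(\phi_i/\phi_q)\,x_{q,r}$ on the resource $r$ that $i$ uses most.

Indivisible packets force an additive error, since after the first packet of $q$ only one child has been served. Accordingly, [1, Theorem 7] concerns the ideal value of $W_i/W_q$, in which bounded errors are neglected. We keep the error explicit.

### C. Review: Dominant Resource Fair Queueing

We use DRFQ in the progressive-filling form adopted in [1, Section II-C]. Each input $a$ of a scheduler has a weight $w_a>0$ and a nonnegative counter. The norm of the counter is the *tag* of $a$. The scheduler selects a backlogged input of least tag, breaking ties arbitrarily. When that input sends a packet of profile $s$, its counter is updated in one of two ways.

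*1) Memoryless DRFQ:* The counter is a scalar and increases by $\|s\|/w_a$.

*2) Dove-tailing DRFQ:* The counter is a vector and increases by $s/w_a$.

When an idle input becomes backlogged, its counter may also be raised by any amount, for instance to a virtual time. Counters change in no other way.

We write $\delta$ for the largest tag in the system at the start of $I$. Thus $\delta=0$ when $I$ starts at initialization.

## III. The Two H-DRFQ Algorithms

We next recall the algorithms of [1, Section III].

### A. Collapsed H-DRFQ

Remove all nodes that are not backlogged. On the remaining tree, define from the leaves upward

$$\mu_v=\|s_v\|,\qquad l_v=\frac{s_v}{\mu_v},\qquad s_q=\sum_{j\in C(q)}\phi_j\,l_j\quad(q\text{ internal}).\tag{1}$$

The vector $s_q$ is the *virtual packet profile* of $q$. For $v\ne R$, let

$$\phi'_v=\phi_v\prod_u\frac{\phi_u}{\mu_u},\tag{2}$$

where $u$ ranges over the nodes strictly between $v$ and $R$.

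Collapsed H-DRFQ runs one memoryless DRFQ scheduler whose inputs are the leaves $f$, with weights $\phi'_f$. The weights are recomputed when the set of backlogged leaves changes. The algorithm uses (2) only for leaves, but our proof also uses it for groups.

### B. Dove-tailing H-DRFQ

Each internal node runs a dove-tailing DRFQ scheduler whose inputs are its children $j$, with weights $\phi_j$. The next packet of a node is the next packet of the child that it selects. Hence each dispatch follows a path from the root to a leaf, and the packet is charged to every counter on that path.

To treat the algorithms together, we put $w_v=\phi'_v$ for collapsed H-DRFQ and $w_v=\phi_v$ for dove-tailing H-DRFQ. Siblings $i$ and $j$ have the same product in (2), so in both cases

$$w_j/w_i=\phi_j/\phi_i.\tag{3}$$

## IV. H-DRFQ Properties

In this section, we prove the share guarantee and then deduce the exact shares.

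### A. Hierarchical Share Guarantee

Let $x_v^-$ be obtained from $x_v$ by omitting, for each leaf in $\mathcal U(v)$, the last packet that it sent during $I$, if there is one.

**Lemma 1.** *Consider any DRFQ scheduler used by either algorithm, with weights constant during $I$. If its input $a$ is backlogged throughout $I$, then each of its inputs $b$ satisfies*

$$\frac{\|x_b^-\|}{w_b}\le\frac{W_a}{w_a}+\delta .$$

*Proof:* If $b$ is never selected in $I$, the left side is zero. Otherwise, consider the last selection of $b$. By then $b$ has already received at least $x_b^-$, so its tag is at least the left side.

The counter of $a$ has changed only through service, so its tag is at most the right side. For a vector counter, this is the triangle inequality. For a scalar counter, $a$ is a leaf with a single profile, so the norms of its packets in $I$ sum to $W_a$.

Since $b$ was selected while $a$ was backlogged, the tag of $b$ was at most that of $a$. ∎

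The next identity is needed only for collapsed H-DRFQ.

**Lemma 2.** *In the tree of backlogged nodes, every $v\neq R$ satisfies $\sum_{f\in\mathcal U(v)}\phi'_f\,l_f=\phi'_v\,l_v$.*

*Proof:* This is trivial for a leaf. If $v$ is internal, (2) gives $\phi'_j=\phi_j\phi'_v/\mu_v$ for each child $j$. By (1), $\sum_{j\in C(v)}\phi'_jl_j=(\phi'_v/\mu_v)s_v=\phi'_vl_v$, and the claim follows by induction. ∎

**Theorem 3 (Hierarchical Share Guarantee).** *Let a node $i$ with parent $q$ be backlogged throughout $I$. For collapsed H-DRFQ, assume also that the set of backlogged leaves is constant during $I$. Then both algorithms satisfy*

$$W_i\ \ge\ \frac{\phi_i}{\phi_q}\,(W_q-A_i)-w_i\delta,\qquad\text{where }A_i=\Big\|\sum_{f\in\mathcal U(q)\setminus\mathcal U(i)}s_f\Big\|.\tag{4}$$

*In particular, if $I$ is extended from a fixed starting time under these assumptions and $W_q\to\infty$, then $\liminf W_i/W_q\ge\phi_i/\phi_q$.*

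*Proof:* We first show that every sibling $j$ of $i$ satisfies

$$\|x_j^-\|\le\frac{\phi_j}{\phi_i}\,(W_i+w_i\delta).\tag{5}$$

For dove-tailing H-DRFQ, this is Lemma 1 applied at $q$.

For collapsed H-DRFQ, idle nodes receive nothing, so we work in the tree of backlogged nodes. Let $\tau$ be the least value of $W_f/\phi'_f$ over $f\in\mathcal U(i)$, attained at a leaf $a$. The service of any leaf $f$ is a multiple of $l_f$. The choice of $\tau$, and Lemma 1 applied with $a$, therefore give

$$x_f\ge\tau\,\phi'_fl_f\quad(f\in\mathcal U(i)),\qquad x_f^-\le(\tau+\delta)\,\phi'_fl_f\quad(f\in\mathcal U(j)).$$

Summing by Lemma 2 and taking norms, we get $W_i\ge\tau\phi'_i$ and $\|x_j^-\|\le(\tau+\delta)\phi'_j$. Together with (3), these give (5).

Now $x_q$ is the sum of $x_i$, the vectors $x_j^-$ for $j\in Sib(i)$, and at most one packet from each leaf in $\mathcal U(q)\setminus\mathcal U(i)$. By the triangle inequality and (5),

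$$W_q\ \le\ W_i+\sum_{j\in Sib(i)}\|x_j^-\|+A_i\ \le\ \frac{\phi_q}{\phi_i}\,(W_i+w_i\delta)+A_i .$$

This is (4). Neither $A_i$ nor $w_i\delta$ depends on the end of $I$, so the last assertion follows on dividing by $W_q$. ∎

This proves [1, Theorem 7] for both algorithms, on every tree and for any number of resources.

The bound (4) can be attained. Take a tree of depth one, start from zero tags, and break ties against $i$. After each sibling has sent one packet, $W_i=0$ and $W_q=A_i$.

### B. Exact Shares

The proof above did not need the exact shares. They follow quickly from (5), with an error that is uniform over all intervals of a backlogged period.

**Corollary 1.** *Suppose that the set of backlogged leaves is constant during a period starting at $t_0$. Under either algorithm, a backlogged node $i$ with parent $q$ satisfies*

$$W_i=\frac{\phi_i}{\mu_q}\,W_q+O(1)$$

*on every interval within that period. The implied constant depends only on the weighted tree, the profiles and the tags at $t_0$.*

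*Proof:* Work in the tree of backlogged nodes, and first consider intervals $[t_0,t)$. For an internal node $q$, fix any child $k$ and put $\tau_q=W_k/\phi_k$. Applying (5) in both directions gives $W_j=\phi_j\tau_q+O(1)$ for every child $j$.

We claim that $x_v=W_vl_v+O(1)$ for every node $v$. This is exact at leaves. If it holds for the children of $q$, then by (1),

$$x_j=\tau_q\phi_jl_j+O(1)\quad(j\in C(q)),\qquad x_q=\tau_qs_q+O(1).\tag{6}$$

Hence $W_q=\tau_q\mu_q+O(1)$, which proves the claim for $q$.

For a general interval, subtract the relations (6) at its two endpoints and take norms. If $\Delta\ge0$ is the increase of $\tau_q$, then $W_i=\Delta\phi_i+O(1)$ and $W_q=\Delta\mu_q+O(1)$. ∎

For a leaf $i$ of depth $H$, let $i=i_0,i_1,\dots,i_H=R$ be its path to the root, and put

$$c_k=\prod_{h=0}^{k-1}\frac{\phi_{i_h}}{\mu_{i_{h+1}}}\qquad(0\le k\le H).$$

Corollary 1 gives $W_i=c_HW_R+O(1)$. Thus $c_H$ is the ideal share of $i$, as stated in [1, Corollary 2].

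## V. Delay Analysis of H-DRFQ

In [1], the share guarantee of dove-tailing H-DRFQ is drawn from the proof of a delay bound. That bound [1, Theorem 6] is

$$D_i=\sum_{k=0}^{H-1}c_k\,A_{i_k}.\tag{7}$$

Here we follow the proof given there, in which a sibling group is bounded by the sum of its leaves. We first prove a valid counterpart of this bound, and then show that the bound itself fails.

### A. Lag Behind the Guaranteed Share

**Corollary 2.** *Let $i$ be a leaf that satisfies the assumptions of Theorem 3, and let $\delta=0$. Under either algorithm,*

$$\phi_iW_R-W_i\ \le\ \sum_{k=0}^{H-1}\frac{\phi_i}{\phi_{i_{k+1}}}\,A_{i_k}.\tag{8}$$

*Proof:* Every ancestor of $i$ is backlogged throughout $I$. By (4),

$$\frac{W_{i_{k+1}}}{\phi_{i_{k+1}}}-\frac{W_{i_k}}{\phi_{i_k}}\le\frac{A_{i_k}}{\phi_{i_{k+1}}}.$$

Sum over $k$ and multiply by $\phi_i$. ∎

By (1), $\mu_q\le\phi_q$ at every internal node, so $c_k\ge\phi_i/\phi_{i_k}\ge\phi_i/\phi_{i_{k+1}}$. The right side of (8) is therefore at most $D_i$.

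### B. Two Counterexamples

Theorem 6 of [1] states $D_i$ as a bound on the waiting time of a packet. Its proof treats $D_i$ as a bound on $c_HW_R-W_i$, the lag behind the *ideal* share. Corollary 2 gives neither of these, and both are false for dove-tailing H-DRFQ.

*1) Waiting time*

Take one resource, unit packets and an integer $K\ge5$. The root has a leaf $a$ of weight $K/(K+1)$ and a group $g$ of weight $1/(K+1)$. The group has two leaves $b$ and $i$ of equal weight. All tags start at zero, and $a$ and $b$ are always backlogged. The first packet of $i$ arrives just after the first packet of $b$ is dispatched.

At that moment $g$ has tag $K+1$, and $a$ has sent at most one packet. The tag of $a$ reaches $K+1$ only after $K$ packets. The packet of $i$ therefore waits at least $K-1$ time units, whereas $D_i=3/2$.

This wait also exceeds the bound stated for collapsed H-DRFQ in [1, Theorem 5], which equals $2$ here. Counting a node among its own siblings only changes the two bounds to $7/2$ and $3$.

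*2) Lag behind the ideal share*

Take three resources and a large number $M$. The root has children $i$ and $g$, the group $g$ has children $a$ and $g'$, and the group $g'$ has children $b$ and $e$. The leaves are as follows.

| Leaf | $i$ | $a$ | $b$ | $e$ |
|---|---|---|---|---|
| Weight $\times150$ | 120 | 20 | 9 | 1 |
| Profile | $\langle2,1,1\rangle$ | $\langle1,1,2\rangle$ | $\langle1,15,15\rangle$ | $\langle M,M,1\rangle$ |

All tags start at zero, and every leaf has a sufficiently long queue at time $0$. Below, the implied constants are independent of $M$. Up to errors $O(1/M)$, (1) gives

$$l_{g'}=\Big\langle\tfrac{4}{25},1,\tfrac{9}{10}\Big\rangle,\qquad l_g=\Big\langle\tfrac25,\tfrac{20}{29},1\Big\rangle,\qquad\mu_R=\tfrac{132}{150}.$$

The ideal share of $i$ is thus $c_1=10/11+O(1/M)$, and $D_i=A_i=M+16$.

The first packet of $e$ is among the first two packets of $g'$. Let $I$ run from time $0$ until just before the first selection of $g'$ that follows this packet. Then $x_{g'}=\langle M,M,0\rangle+O(1)$.

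At the end of $I$, the root selects $g$ and $g$ selects $g'$, so $W_i\ge4W_g$ and $W_a\ge2W_{g'}$. By Lemma 1, each of these holds with equality up to an error of at most $2$. We obtain, successively and up to $O(1)$,

$$x_a=\langle M,M,2M\rangle,\qquad x_g=\langle2M,2M,2M\rangle,\qquad x_i=\langle8M,4M,4M\rangle.$$

Hence $W_R=10M+O(1)$, and

$$c_1W_R-W_i=\tfrac{12}{11}M+O(1)>D_i$$

for large $M$. Extending $I$ through the next packet of $i$ adds $2$ to $W_i$ and does not decrease $W_R$. So the failure also occurs between the arrival and the dispatch of a packet of $i$.

### C. Discussion

In the first example, a new packet waits because its group has already been served through another flow. This effect is known from single-resource hierarchies [5], and it is mentioned qualitatively in [1]. In the second example, the service of a group temporarily points in a different direction from its virtual profile. Theorem 3 is unaffected by either effect, because it bounds amounts of service and, for dove-tailing H-DRFQ, never uses virtual profiles.

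## VI. Related Works

The closest work is [1], to which the two algorithms, the formulas (1) and (2), the main theorem and the exact shares are due. We know of no other proof of that theorem. The remaining literature falls into two classes.

***Flat Fair Sharing and Queueing:*** Comparing two flows through their tags, up to one packet, is the standard fairness argument for Start-time Fair Queuing [4] and DRFQ [2]. Lemma 1 is a one-sided form of it. The final summation in Theorem 3 is the averaging argument behind the sharing-incentive property of Dominant Resource Fairness [3]. Our contribution is to observe that these two familiar steps suffice at every node of H-DRFQ, with Lemma 2 carrying the comparison from leaves to groups in the collapsed case.

***Hierarchical Fair Sharing and Queueing:*** Bhattacharya *et al.* [6] studied the hierarchical share guarantee for clusters, where resources are divided in space rather than in time. Hierarchical schedulers for one resource appear in [5], [7] and [8]. Summing errors along a path to the root, as in Corollary 2, follows Bennett and Zhang [5] and is also done in [1].

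## VII. Conclusions

We have derived the hierarchical share guarantee of both H-DRFQ algorithms from a tag comparison, an identity for the collapsed weights, and the triangle inequality. The proof applies to a continuously backlogged node when flows have fixed profiles, and it needs a fixed set of backlogged flows only for the collapsed algorithm. When that set is fixed, the exact shares follow afterwards. The guarantee is therefore independent of the delay bound stated for dove-tailing H-DRFQ, which we have shown to be false.
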